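\documentclass{article}
\usepackage{times,amsmath,amssymb,fullpage}

\title{A Short Proof of the Error Bounds\\ For Feature Selection in Mode Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof.}}{$\Box$\medskip}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\Dip}{{\rm Dip}}
\newcommand{\Haus}{{\rm Haus}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Azizyan, Singh and Wasserman (2014)
on dip test screening followed by mode clustering.
The main step is a pigeonhole argument:
a gradient flow that starts at distance $\delta$ from the cluster boundaries
gets near its mode in time $O(\log(1/\delta))$.
This also improves the clustering error from a logarithmic to a polynomial rate.
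The original statement needs some corrections.
We list them and give counterexamples.
\end{abstract}

\section{Introduction}

Azizyan, Singh and Wasserman (2014), henceforth ASW,
cluster high-dimensional data by discarding the features that look unimodal
and then climbing a kernel density estimate built from the rest.
Their main theorem says that the right features are kept,
that few pairs of points are misclustered,
and that the modes are accurately located.

The difficulty lies in the second claim.
The true and estimated flows can separate exponentially fast,
so one must know how long the true flow takes to get near its mode.
On the way it may linger at several saddle points.
We bound this time in two steps:
\begin{enumerate}
\item Cut time into windows whose lengths grow geometrically.
The density is bounded, so one of the first few windows
is spent entirely near a single critical point.
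\item If that point is not a mode, then so long a stay is possible
only for a flow that started very close to a cluster boundary.
\end{enumerate}
We never need to know which saddles are visited, or how small the gradient gets.

{\em Contributions.}
The proof has five short lemmas.
Apart from elementary facts such as Gronwall's inequality,
it uses only the Dvoretzky-Kiefer-Wolfowitz inequality and the stable manifold theorem.
It needs no limit theory for the dip,
no empirical process bounds for kernel estimators,
and no earlier result on the stability of modes or flows.
The theorem of ASW cannot be taken word for word:
two of its assumptions conflict at the edge of the support,
one is left unstated, and three of its secondary claims are false.
Section 4 says exactly what we change.

{\em Related Work.}
The plan of bounding the travel time and then applying Gronwall's inequality
comes from ASW, who build on Arias-Castro, Mason and Pelletier (2016).
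ASW only outline their time bound (their Lemma 7),
and its constant contains an integral up to the time being bounded.
Azizyan, Chen, Singh and Wasserman (2015) give a short argument
based on the increase of the density along the flow, an idea we also use.
They assume a lower bound on the gradient along the whole path
and obtain a logarithmic rate.
Chen, Genovese and Wasserman (2017), and Zhang and Chen (2026) for a related algorithm,
obtain polynomial rates under extra curvature conditions along the cluster boundaries.
We need none of these conditions.
Our screening lemma extends the power calculation in ASW,
and we follow them in using concavity to get uniqueness of each estimated mode.
The quadratic form in Lemma \ref{lemma::time}
is the classical cone argument of hyperbolic dynamics.
The inequalities in Lemma \ref{lemma::noise}
and the change of measure in Section 6 are also standard.

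{\em Notation:}
Norms are Euclidean or operator norms, and balls $B(x,\epsilon)$ are closed.
We put $E\oplus\epsilon=\bigcup_{x\in E}B(x,\epsilon)$
and write $\Haus$ for Hausdorff distance.
Positive constants $c,C$ may change from line to line,
and $a_n\preceq b_n$ means $a_n=O(b_n)$.

\section{Mode Clustering}

Consider a density $p=\max(f,0)$ on $\mathbb{R}^s$,
where $f$ is smooth with gradient $g$ and Hessian $H$.
Its modes ${\cal M}=\{m_1,\ldots,m_k\}$ are the points of the support
at which $g=0$ and $H$ is negative definite.
The flow $\pi_x$ solves $\pi_x'=g(\pi_x)$ with $\pi_x(0)=x$.
Since
\begin{equation}\label{eq::energy}
\frac{d}{dt}f(\pi_x(t))=\|g(\pi_x(t))\|^2,
\end{equation}
a flow that starts in the support stays there, and so depends only on $p$.
The clusters are the open sets
${\cal C}_j=\{x\in\mathbb{R}^s:\ \pi_x(t)\to m_j\}$.
Let $c(x,y)$ be the indicator that the flows from $x$ and $y$ have the same limit.
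An estimate $\hat p$ defines $\hat g$, $\hat H$, $\hat{\cal M}$ and $\hat c$
in the same way.

\section{The Method}

The data are independent copies $X_1,\ldots,X_n$ of $X\in\mathbb{R}^d$.
Fix $0<\alpha<1$ and a bandwidth $h$.
\begin{enumerate}
\item (Screening)
Let $R$ be the set of features for which the dip test
rejects unimodality at level $\tilde\alpha=\alpha/(nd)$.
\item (Mode Clustering)
Form the kernel density estimate from the features in $R$,
and compute $\hat{\cal M}$ and $\hat c$.
\end{enumerate}
The loss $L$ is the fraction of the $\binom n2$ pairs of observations
on which $\hat c$ and $c$ disagree.

\subsection{The Multimodality Test}

The dip of a distribution function $F$ is its distance, in the supremum norm,
from the set of unimodal distribution functions (Hartigan and Hartigan 1985).
Let $F_j$ and $F_{nj}$ be the true and empirical distribution functions of feature $j$.
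The test rejects when $\Dip(F_{nj})>c_{n,\tilde\alpha}$,
where $c_{n,\tilde\alpha}$ is the smallest threshold
whose rejection probability is at most $\tilde\alpha$ under every unimodal law.

\subsection{The Kernel}

ASW leave the kernel unspecified.
In dimension $s$ we take a radial probability density $K\in C^{s+2}$
that decays exponentially, together with its derivatives up to that order.
We also ask that, for some $\rho>0$,
\begin{equation}\label{eq::kernel}
K>0 \ \mbox{ on } B(0,\rho)
\qquad\mbox{and}\qquad
\Delta K\geq 0 \ \mbox{ outside } B(0,\rho),
\end{equation}
where $\Delta$ is the Laplacian.
The Gaussian kernel qualifies, with $\rho=\sqrt s$.
So does $K(u)\propto(1-\|u\|^2)_+^{m}$ for $m\geq s+3$, with $\rho$ just below 1.
We write $K_h(u)=h^{-s}K(u/h)$.

\section{Theory}

\subsection{Assumptions}

Let $S$ be the set of relevant features, let $s=|S|$, and let $Y=(X(j):\ j\in S)$.

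\medskip\noindent
{\bf (A1) (Smoothness)}
$Y$ has density $p=\max(f,0)$,
where $f$ and its first three derivatives are bounded and continuous on $\mathbb{R}^s$,
and $\Y=\{f\geq0\}\subset[0,1]^s$.

\noindent
{\bf (A2) (Modes)}
At every point of $\Z=\{z\in\Y:\ g(z)=0\}$,
$f$ is positive and $H$ is nonsingular.
Thus $\Z$ is finite.
Let $a>0$ be a lower bound on the distances between modes.

\noindent
{\bf (A3) (Sparsity)}
The true clustering is the mode clustering of $Y$.
The features outside $S$ have unimodal marginals.

\noindent
{\bf (A4) (Marginal Signature)}
For some $c_n\to\infty$, every $j\in S$ has
$\Dip(F_j)>\sqrt{2c_n\log(2nd)/n}$.

\noindent
{\bf (A5) (Cluster Boundary Condition)}
Let $\Omega_\delta=(\bigcup_j\partial{\cal C}_j)\oplus\delta$.
For some $\beta\geq1$ and $c_0,\delta_0>0$,
we have $\mathbb{P}(Y\in\Omega_\delta)\leq c_0\delta^\beta$ whenever $\delta\leq\delta_0$.

\subsection{Discussion of the Assumptions}

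These are the assumptions of ASW with two repairs.

The first concerns the edge of the support.
ASW ask for a compactly supported $C^3$ density with no degenerate critical points.
If smoothness is meant across the edge, no such density exists,
because the gradient and Hessian both vanish there.
Exempting the edge from nondegeneracy makes their error bound false (Example 1).
We therefore take smoothness to hold up to the edge, with nonzero gradient there.
The same convention appears in Lemma 2 of Azizyan, Chen, Singh and Wasserman (2015).
The estimator is unchanged; in particular it has no boundary correction.
We do not count the edge as a cluster boundary.
This only weakens (A5), and it lets well-separated clusters satisfy (A5) for every $\beta$.

The second is the unimodality in (A3),
which ASW use in proving their Lemma 4 but do not list.
It cannot be omitted.
If two small bumps are displaced along both axes of the plane,
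then the first coordinate determines the cluster, yet the test selects both coordinates.

\subsection{Main Result}

\begin{theorem}\label{thm::main}
Assume (A1)--(A5), and let $n$ be large enough that
$c_n\log(2nd)\geq\log(2nd/\alpha)$.
Then $\mathbb{P}(R=S)\geq1-\alpha/n>1-2/n$.
There are positive constants $\theta,A,C,C_1,c,h_0$,
depending only on $f,K,c_0,\delta_0$, such that the following hold for $0<h\leq h_0$.
\begin{enumerate}
\item The loss satisfies
\begin{equation}\label{eq::main}
\mathbb{E}[L\,I(R=S)]\leq Ce^{-cnh^{s+4}}+Ch^{\theta\beta}.
\end{equation}
Consequently, if $\eta_1=h^2+\sqrt{\log n/(nh^{s+2})}$ is less than 1,
\begin{equation}\label{eq::log}
\mathbb{E}[L]\leq Ce^{-cnh^{s+4}}+\left(\frac{C_1}{\log(1/\eta_1)}\right)^\beta+\frac2n .
\end{equation}
For $h\asymp n^{-b}$ with $0<b<1/(s+4)$, and $\omega=1-b(s+4)$,
there is $c'>0$ such that
$$
\mathbb{E}[L]\preceq e^{-c'n^\omega}+n^{-b\theta\beta}+n^{-1}
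\preceq e^{-c'n^\omega}+(\log n)^{-\beta}.
$$
\item (Low noise.)
Let $\beta\succeq 2v\log n/\log\log(1/h^2)$, with $h$ fixed and sufficiently small.
Then $\mathbb{E}[L\,I(R=S)]\preceq n^{-v}+e^{-c'n}$ for some $c'>0$.
The same bound holds for $\mathbb{E}[L]$ if $\alpha\preceq n^{1-v}$,
which is automatic when $v\leq1$.
\item Outside an event of probability $Ce^{-cnh^{s+4}}$,
if $R=S$ then $\hat{\cal M}$ has exactly $k$ points and
$$
\Haus(\hat{\cal M},{\cal M})\leq Ah\leq A\sqrt{h^2+\sqrt{\frac{\log n}{nh^s}}}.
$$
Given $N$, any fixed $h<a/(AN)$ makes this distance less than $a/N$.
For $h=\tau n^{-1/(s+4)}$ the exceptional probability is $Ce^{-c\tau^{s+4}}$.
So any $\tau\to\infty$ with $\tau\preceq\sqrt{\log n}$
gives the rate $(\log n)^{1/2}n^{-1/(s+4)}$.
\end{enumerate}
\end{theorem}

Bound (\ref{eq::log}) is the main bound of ASW, and (\ref{eq::main}) sharpens it.
Since the left side is not random, $\eta_1$ stands for their rate for the gradient error.
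The factor $C$ is present in their proof,
and can be dropped once $nh^{s+4}$ exceeds a constant.
Their proof also takes $n$ large and $h$ small, and assumes $R=S$ when comparing modes.

We do not prove the following three claims of ASW, because they are false.
In part 3 they state the exceptional probability as $O(e^{-cnh^s})$,
and they allow $\tau$ to stay bounded.
Example 2 refutes both and shows that our exponent is sharp.
In part 2 they drop the screening error for every $v$ with $\alpha$ fixed.
Example 3 shows that this fails for large $v$.

\section{Proofs}

\subsection{Screening}

\begin{lemma}\label{lemma::screen}
Let $\epsilon_n=\sqrt{\log(2/\tilde\alpha)/(2n)}$.
If $\Dip(F_j)>2\epsilon_n$, then $\mathbb{P}(j\notin R)\leq\tilde\alpha$.
\end{lemma}

\begin{proof}
The Dvoretzky-Kiefer-Wolfowitz inequality (Massart 1990) states that
$\mathbb{P}(\|F_n-F\|_\infty>\epsilon)\leq2e^{-2n\epsilon^2}$ for every $F$.
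The dip is a distance to a set, so $|\Dip(F_n)-\Dip(F)|\leq\|F_n-F\|_\infty$.
Hence $|\Dip(F_n)-\Dip(F)|\leq\epsilon_n$ with probability at least $1-\tilde\alpha$.
For unimodal $F$ this gives $c_{n,\tilde\alpha}\leq\epsilon_n$.
For $F=F_j$ it gives $\Dip(F_{nj})>\epsilon_n$ with that probability.
\end{proof}

\subsection{Mode and Cluster Stability}

In this subsection $\hat p(y)=n^{-1}\sum_iK_h(y-Y_i)$ is built from the features in $S$,
and $h$ is smaller than a suitable constant.
Let $\kappa=\sup\|H\|$, and let $D(y)$ be the distance from $y$ to $\Z$.
By (A2) and compactness we can choose $\mu>0$ so that
\begin{equation}\label{eq::grad}
\|g(y)\|\geq\mu D(y)\quad\mbox{on a neighborhood of }\Y,
\end{equation}
and so that the eigenvalues of $H(z)$, $z\in\Z$, have modulus at least $2\mu$.
Then choose $0<\gamma<1/2$ so that the balls $B(z,\gamma)$, $z\in\Z$,
are disjoint subsets of $\{f>0\}$ on which $\|H-H(z)\|\leq\mu$.
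Near a mode this gives
\begin{equation}\label{eq::inward}
(y-m_j)^Tg(y)\leq-\mu\|y-m_j\|^2,\qquad y\in B(m_j,\gamma),
\end{equation}
and hence $B(m_j,\gamma)\subset{\cal C}_j$.

We use the stable manifold theorem (Teschl 2012, Section 9.2) in the following form.
Let $z\in\Z$ be a critical point that is not a mode.
Let $E_+\neq\{0\}$ and $E_-$ be spanned by the eigenvectors of $H(z)$
with positive and negative eigenvalues.
There is a $C^1$ map $\phi$ from a neighborhood of $0$ in $E_-$ to $E_+$
such that flows from the points $z+u+\phi(u)$ stay in $B(z,\gamma)$ and converge to $z$.
Every flow converging to $z$ eventually lies on this graph.

We draw two consequences.
First, the graph is a null set, so the points that flow to $z$ form a null set.
By (\ref{eq::energy}) every flow in $\Y$ converges to a point of the finite set $\Z$,
so $Y\in\bigcup_j{\cal C}_j$ almost surely.
Second, there is $0<\gamma'\leq\gamma/2$ such that, for each such $z$,
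\begin{equation}\label{eq::stable}
\mbox{every $y\in B(z,\gamma')$ has a point $y'\in y+E_+$
whose flow stays in $B(z,\gamma)$ and tends to $z$.}
\end{equation}

The next lemma is the heart of the proof.

\begin{lemma}[Travel Time]\label{lemma::time}
There is a constant $T$ with the following property.
If $x\in\Y$, $0<\delta\leq1/e$ and $B(x,\delta)\subset{\cal C}_j$,
then $\pi_x(t)\in B(m_j,\gamma/2)$ for some $0\leq t\leq T\log(1/\delta)$.
\end{lemma}

\begin{proof}
Let $\Lambda=1+(\kappa+1)/\mu\geq2$ and $t_i=\Lambda^i\log(1/\delta)$ for $i\geq0$.
Each window $[t_i,t_{i+1}]$ has length at least 1.
Suppose the flow does not spend a given window inside a single ball $B(z,\gamma')$.
Then at some moment of the window it is outside all these balls,
and $\|g\|\geq\mu\gamma'$ there.
Since $\frac{d}{dt}g(\pi_x)=H(\pi_x)g(\pi_x)$,
we have $\|g\|\geq\mu\gamma'e^{-\kappa}$ within unit time of that moment.
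By (\ref{eq::energy}), $f$ gains at least $(\mu\gamma'e^{-\kappa})^2$ during the window.
As $f$ is bounded, the number of such windows is at most a constant $N$.
So some window $[t,\Lambda t]$, with
$\log(1/\delta)\leq t\leq\Lambda^N\log(1/\delta)$,
is spent in one ball $B(z,\gamma')$.
If $z$ is a mode, it must be $m_j$, and we are done with $T=\Lambda^N$.

Suppose that $z$ is not a mode.
Put $y=\pi_x(t)$ and take $y'$ from (\ref{eq::stable}).
The point $\pi_{y'}(-t)$ flows to $z$, so it lies outside $B(x,\delta)$.
Gronwall's inequality gives
$$
\|y-y'\|\geq\delta e^{-\kappa t}\geq e^{-(\kappa+1)t}.
$$
For a time $(\Lambda-1)t$, the flows from $y$ and $y'$ both stay in $B(z,\gamma)$.
Their difference $u$ then satisfies $u'=\bar Hu$,
where $\bar H$ is the average of $H$ on the segment joining them,
and $\|\bar H-H(z)\|\leq\mu$.
Let $J$ be the identity on $E_+$ and minus the identity on $E_-$.
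Then $JH(z)$ is symmetric with eigenvalues at least $2\mu$, so
$$
(u^TJu)'=2u^TJ\bar Hu\geq2\mu\|u\|^2\geq2\mu\,u^TJu .
$$
Initially $u\in E_+$, so $u^TJu=\|y-y'\|^2$.
At time $(\Lambda-1)t$ we get
$$
(2\gamma)^2\geq u^TJu\geq e^{2\mu(\Lambda-1)t}\,e^{-2(\kappa+1)t}=1,
$$
which contradicts $\gamma<1/2$.
\end{proof}

All three parts of the theorem rest on one event,
which controls the noise $\xi=\hat p-\mathbb{E}\hat p$.

\begin{lemma}[Noise]\label{lemma::noise}
Let $0<\epsilon\leq1$.
With probability at least $1-Ce^{-c\epsilon^2nh^{s+4}}$,
\begin{equation}\label{eq::good}
\|\xi^{(j)}(y)\|\leq\epsilon h^{2-j}\sqrt{1+D(y)/h}
\qquad\mbox{for $j=1,2$ and all $y\in\Y\oplus1$.}
\end{equation}
\end{lemma}

\begin{proof}
For a cube $Q$ of side $h$, let $M_Q=\max_{0\leq j\leq2}\sup_Qh^j\|\xi^{(j)}\|$.
On an interval of length $h$, any $C^1$ function $\varphi$ satisfies
$\sup|\varphi|\leq{\rm ave}|\varphi|+h\,{\rm ave}|\varphi'|$.
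Applying this in each coordinate bounds $M_Q$ by $C$ times the average of
$|W_{\nu,y}|$ over $y\in Q$ and multi-indices $|\nu|\leq s+2$,
where $W_{\nu,y}=h^{|\nu|}\partial^\nu\xi(y)$.
Each $W_{\nu,y}$ is a mean of $n$ independent centered variables
whose size and variance are at most $Ch^{-s}$.
Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
$$
\mathbb{E}e^{\lambda|W_{\nu,y}|}\leq2e^{C\lambda^2/(nh^s)},\qquad0\leq\lambda\leq cnh^s .
$$
By Jensen's inequality $M_Q$ obeys a bound of the same form.
Markov's inequality, with $\lambda$ a small multiple of $nh^st$, gives
\begin{equation}\label{eq::cube}
\mathbb{P}(M_Q>t)\leq2e^{-cnh^st^2},\qquad0<t\leq1 .
\end{equation}
Here $c$ depends only on $K$ and an upper bound for the density.

Cover $\Y\oplus1$ by the cubes of a grid.
At most $Ci^s$ of them have $1+\lfloor\min_QD/h\rfloor=i$,
and for these we take $t=\epsilon h^2\sqrt i$, which is at most 1 because $i\leq C/h$.
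Put $u=c\epsilon^2nh^{s+4}$.
Then (\ref{eq::good}) fails with probability at most $C\sum_{i\geq1}i^se^{-ui}$.
This is at most $Ce^{-u}$ if $u\geq1$, and for $u<1$ the lemma is trivial.
\end{proof}

The gradient estimate is biased near the edge of $\Y$.
To first order the bias only multiplies $g$ by a positive scalar,
which changes the speed of the flow but not its path.

\begin{lemma}[Modes]\label{lemma::modes}
There are constants $A$ and $\epsilon$ for which (\ref{eq::good}) implies the following.
\begin{enumerate}
\item[(a)] On $\Y$, the function $w(y)=\int_{\Y}K_h(y-u)\,du$ lies in $[c,1]$,
and the field $V=\hat g/w$ satisfies $\|V-g\|\leq C\sqrt h$.
\item[(b)] $\hat p$ has exactly $k$ modes $\hat m_1,\ldots,\hat m_k$.
They satisfy $\|\hat m_j-m_j\|\leq Ah$,
and the basin of $\hat m_j$ contains $B(m_j,\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $U=\Y\oplus\rho h$.
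This set contains every mode of $\hat p$,
because $\Delta\hat p\geq0$ outside it by (\ref{eq::kernel}).
Since $g\neq0$ on $\{f=0\}$, the set $\Y$ has a $C^1$ boundary,
and so it fills a fixed fraction of every small ball centered in $\Y$.
Also, $K$ is bounded below on a ball of radius larger than $\rho$.
Hence $w\geq c$ on $U$.
The density $p$ is Lipschitz with gradient $gI_{\Y}$ almost everywhere, so
$$
\mathbb{E}\hat g(y)=\int_{\Y}K_h(y-u)g(u)\,du=w(y)g(y)+O(h).
$$
With (\ref{eq::good}) this gives $\|V-g\|\leq C_0\sqrt{h^2+hD}$ on $U$,
where $C_0$ does not depend on $\epsilon$.
This proves (a).

Choose $A\geq1$ with $C_0\sqrt{2/A}<\mu$.
Where $D\geq Ah$ we have $\|V-g\|<\mu D\leq\|g\|$ by (\ref{eq::grad}).
So every critical point of $\hat p$ in $U$ lies in a ball $B(z,Ah)$ with $z\in\Z$.
On that ball, as $h\to0$,
$$
\mathbb{E}\hat H=K_h*H+(\nabla^2K_h)*(p-f)=H(z)+o(1),
$$
because $p-f$ is bounded and vanishes on $B(z,\gamma)$,
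while $\nabla^2K$ decays exponentially.
Choose $\epsilon\leq1$ with $\epsilon\sqrt{1+A}\leq\mu/2$.
Then $\|\hat H-H(z)\|\leq\mu$ on $B(z,Ah)$.

If $z$ is not a mode, $\hat H$ therefore has a positive eigenvalue throughout $B(z,Ah)$,
and $\hat p$ has no mode there.
If $z=m_j$, then $\hat H$ is negative definite on $B(m_j,Ah)$.
So $\hat p$ has at most one critical point in $B(m_j,\gamma)$, and any such point is a mode.
By (a) and (\ref{eq::inward}), $\hat g$ points strictly inward
on the boundary of $B(m_j,\gamma)$.
Every estimated flow starting in this ball thus stays in it
and accumulates only at critical points.
Hence the critical point exists and attracts the whole ball.
\end{proof}

\begin{lemma}[Clusters]\label{lemma::clusters}
Let $\theta=1/(4\kappa T)$ and $\delta=h^\theta$.
If (\ref{eq::good}) holds with $\epsilon$ as in Lemma \ref{lemma::modes},
then the estimated flow from any $x\in(\Y\cap{\cal C}_j)\setminus\Omega_\delta$
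converges to $\hat m_j$.
\end{lemma}

\begin{proof}
The ball $B(x,\delta)$ misses $\partial{\cal C}_j$, so it lies in ${\cal C}_j$.
Take $t\leq T\theta\log(1/h)$ from Lemma \ref{lemma::time}.
Let $\tilde\pi_x$ be the flow of $V$.
By Lemma \ref{lemma::modes}(a), $g^TV>0$ on $\{f=0\}$.
So $\tilde\pi_x$ stays in $\Y$, where it is a time change of the estimated flow.
Gronwall's inequality gives
$$
\|\tilde\pi_x(t)-\pi_x(t)\|\leq C\sqrt h\,e^{\kappa t}\leq Ch^{1/4}\leq\gamma/2 .
$$
Thus the estimated flow enters $B(m_j,\gamma)$, and Lemma \ref{lemma::modes}(b) applies.
\end{proof}

\subsection{Proof of Main Theorem}

A feature outside $S$ is selected with probability at most $\tilde\alpha$, by (A3).
A feature in $S$ has dip above $2\epsilon_n$, by (A4) and the condition on $n$.
By Lemma \ref{lemma::screen} it is missed with probability at most $\tilde\alpha$.
Hence $\mathbb{P}(R\neq S)\leq d\tilde\alpha=\alpha/n$.

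When $R=S$ and (\ref{eq::good}) holds, Lemma \ref{lemma::clusters} shows that,
almost surely, every misclustered pair has a member in $\Omega_{h^\theta}$.
Lemma \ref{lemma::noise} and (A5) now give
$$
\mathbb{E}[L\,I(R=S)]\leq Ce^{-cnh^{s+4}}+2c_0h^{\theta\beta},
$$
which is (\ref{eq::main}).
Adding $\alpha/n$ gives a bound on $\mathbb{E}[L]$.
The rest of part 1 follows because $\beta\geq1$ and
$h^\theta\leq\eta_1^{\theta/2}\leq2/(\theta\log(1/\eta_1))$.

For part 2, note that $\log\log(1/h^2)=o(\log(1/h))$ as $h\to0$.
For small $h$ the condition on $\beta$ therefore gives
$\theta\beta\log(1/h)\geq v\log n$, that is, $h^{\theta\beta}\leq n^{-v}$.
Part 3 is Lemma \ref{lemma::modes}(b) combined with Lemma \ref{lemma::noise}. $\Box$

\section{Examples}

The examples below justify our changes to the statement.
They play no part in the proof.
We take $K(u)\propto(1-\|u\|^2)_+^5$.
Let $P$ and $Q$ be laws for one observation, and put $\chi^2=\int(dQ/dP-1)^2dP$.
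The Cauchy-Schwarz inequality gives $Q^n(E)^2\leq P^n(E)(1+\chi^2)^n$.
Therefore
\begin{equation}\label{eq::change}
Q^n(E)\geq1/2\quad\mbox{implies}\quad P^n(E)\geq e^{-n\chi^2}/4 .
\end{equation}

{\em Example 1: a degenerate edge.}
Let $d=s=1$ and $h=n^{-b}$ with $0<b<1/5$.
Let $0\leq\psi\leq1$ be smooth, supported in $(3/4,5/4)$, and equal to 1 near 1.
Given numbers $e_i\in(0,1)$, set $p(0)=0$ and
$$
p'(y)=e^{-1/y}\Bigl(1-\sum_{i\geq3}(1-e_i)\psi(2^iy)\Bigr),\qquad0<y\leq1/4 .
$$
Extend $p$ to a smooth bimodal density on $\mathbb{R}$ with support $[0,1]$
and only nondegenerate critical points in $(0,1)$.
Then (A3)--(A5) hold with $\beta=1$, and $(0,1/4]$ lies in one cluster.
The mass of $(0,2^{-i})$ is at least some $a_i>0$ that does not depend on the $e$'s.
Choose $n_i$ so large that $\log n_i\geq i/a_i$
and $\psi(2^iy)=1$ on $B(2^{-i},n_i^{-b})$.
Put $e_i=1/n_i$, and consider $n=n_i$.

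On $B(2^{-i},h)$ we have $|p'|\leq1/n$.
Replacing $p$ by its average there
changes the law of the sample by $o(1)$ in total variation,
and makes the law of $\hat p\,'(2^{-i})$ symmetric about 0.
Also $\hat p\,'(1/5)\to p'(1/5)>0$ in probability.
So $\hat p\,'(2^{-i})\leq0<\hat p\,'(1/5)$ with probability at least $1/2-o(1)$.
On this event the estimated flow separates $(0,2^{-i})$ from $(1/5,1/4)$.
Hence $\mathbb{E}[L]\geq ca_i\geq ci/\log n$ for large $i$,
and the bound $\mathbb{E}[L]\preceq1/\log n$ fails.

\medskip
{\em Example 2: a spurious mode.}
The role of the bandwidth $n^{-1/5}$ in counting modes is classical;
see Mammen, Marron and Fisher (1992).
Let $d=s=1$, and let $p$ satisfy (A1)--(A5) and have a local minimum $z$ with $p(z)>0$.
Let $h\to0$ with $nh^5$ bounded below.
Take a smooth, compactly supported $\psi$ with $\int\psi=0$ and $\psi(u)=-u^2$ on $[-2,2]$.
For a constant $M>2\kappa$, let $Q$ have density $p(y)+Mh^2\psi((y-z)/h)$.
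Then $\chi^2=O(h^5)$.

Apply (\ref{eq::cube}) under $Q$ with $t=Mh^2/2$.
If $M$ is large then, with probability at least $3/4$,
$$
|\hat p\,'(z)|\leq(\kappa+M/2)h
\qquad\mbox{and}\qquad
\hat p\,''\leq\kappa-3M/2\ \mbox{ on }B(z,h).
$$
These inequalities force a mode of $\hat p$ in $B(z,h)$.
By Lemma \ref{lemma::screen}, $Q^n(R=S)\to1$.
So (\ref{eq::change}) gives, under $p$,
$$
\mathbb{P}\bigl(R=S\mbox{ and }\Haus(\hat{\cal M},{\cal M})\geq c\bigr)\geq e^{-Cnh^5}/4 .
$$
This is not $O(e^{-c'nh})$ for any $c'>0$,
and it does not tend to 0 when $h\asymp n^{-1/5}$.

\medskip
{\em Example 3: the screening error.}
Let $d=2$ and $S=\{1\}$, and fix $\alpha$ and a small $h\leq1/12$.
Let $p$ satisfy (A1) and (A2) and consist of two disjoint bumps with one critical point each.
Then (A5) holds for all $\beta$ with the same $c_0,\delta_0$.
Let $X(2)$ be uniform on $[0,1]$ and independent of $X(1)$.
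Obtain $Q$ by multiplying the joint density by $1-\epsilon\cos(4\pi x_2)$,
where $\epsilon=20\sqrt{\log n/n}$.
Then $n\chi^2=200\log n$.

Under $Q$, the law of $X(2)$ gives the middle third of $[1/8,7/8]$
less mass than each outer third, by $\epsilon/\pi$.
A unimodal law gives it at least the smaller of the two outer masses.
So the dip is at least $\epsilon/(4\pi)$, which exceeds $2\epsilon_n$ for large $n$.
By Lemma \ref{lemma::screen}, $R=\{1,2\}$ with probability tending to 1.
For $1/8\leq x_2\leq7/8$, (\ref{eq::cube}) shows that the bivariate estimate is, uniformly,
$$
\hat p(x)=q_0(x_1)-\epsilon q_1(x_1)\cos(4\pi x_2)+O_P(n^{-1/2}),
$$
where $q_l(x_1)=\int K_h(u)p(x_1-u_1)\cos(4\pi lu_2)\,du$ and $q_1\geq q_0/2$.

Let $x^*$ maximize $q_0$. For small $h$ it is interior to a bump.
With probability tending to 1, there are observations on both sides of the line $x_2=1/2$
with $|x_1-x^*|\leq n^{-1/2}$ and $\cos(4\pi x_2)\leq-1/2$.
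At these points $\hat p\geq q_0(x^*)+c\epsilon$,
while on the line $\hat p\leq q_0(x^*)+o_P(\epsilon)$.
Their flows cannot approach the line, so a pair from one true cluster is split
and $L\geq n^{-2}$.
By (\ref{eq::change}), $\mathbb{E}[L]\geq n^{-202}/4$ under the original law for large $n$.
Thus $\mathbb{E}[L]\preceq n^{-v}+e^{-cn}$ fails for $v>202$.

\section{Conclusion}

The corrected theorem of ASW follows from one bound on the travel time of the flow
and one event controlling the kernel estimator.
We leave two questions open:
\begin{enumerate}
\item Our exponent $\theta$ depends on the density and may be very small.
What is the best exponent when nothing is assumed about curvature along the boundaries?
\item For fixed $\alpha$, the low noise bound on $\mathbb{E}[L]$
holds for $v\leq1$ and fails for large $v$.
Is $v=1$ the exact threshold?
\end{enumerate}

\subsubsection*{References}

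{\small

[1] Arias-Castro, E., Mason, D. and Pelletier, B. (2016).
On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm.
{\em Journal of Machine Learning Research}, 17(43), 1-28.

[2] Azizyan, M., Chen, Y.-C., Singh, A. and Wasserman, L. (2015).
Risk bounds for mode clustering. arXiv:1505.00482.

[3] Azizyan, M., Singh, A. and Wasserman, L. (2014).
Feature selection for high-dimensional clustering. arXiv:1406.2240.

[4] Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017).
Statistical inference using the Morse-Smale complex.
{\em Electronic Journal of Statistics}, 11. arXiv:1506.08826.

[5] Hartigan, J. A. and Hartigan, P. M. (1985).
The dip test of unimodality.
{\em The Annals of Statistics}, 13, 70-84.

[6] Mammen, E., Marron, J. S. and Fisher, N. I. (1992).
Some asymptotics for multimodality tests based on kernel density estimates.
{\em Probability Theory and Related Fields}, 91, 115-132.

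[7] Massart, P. (1990).
The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality.
{\em The Annals of Probability}, 18, 1269-1283.

[8] Teschl, G. (2012).
{\em Ordinary Differential Equations and Dynamical Systems}.
American Mathematical Society.

[9] Zhang, Y. and Chen, Y.-C. (2026).
Gradient-guided density peak clustering. arXiv:2610.01050.

}

\end{document}
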